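\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hloc}{H_{\mathrm{loc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{\bf Root-$n$ Off-Policy Evaluation with Unknown Treatment Discretizations and Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a deterministic policy can be evaluated at the parametric rate if a continuous treatment acts through an unknown discretization, or more generally an unknown finite-dimensional representation. The treatment space and the dependence of the outcome on the features are arbitrary. For every class of representations satisfying an overlap condition, the rate $n^{-1/2}$ is attainable up to logarithms if and only if the metric entropy of the class is $O(\eta^{-2})$ up to logarithms. Every Donsker class admits the exact rate $n^{-1/2}$, with no condition on signal strength. For $s$-smooth representations of a $d$-dimensional treatment, the minimax rate is $n^{-1/2}+n^{-3s/(2s+2d)}$, and no finite smoothness in the features moves the threshold $s=d/2$. Our estimators recover the value as the trace of an operator, without having to estimate the representation consistently.
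\end{abstract}

\section{Introduction}
Personalized doses and prices are chosen from a continuum. Before such a rule is deployed, its mean outcome has to be estimated from data collected under another rule. This off-policy evaluation (OPE) problem is harder than its discrete counterpart \citep{dudik}, because nobody in the data received exactly the recommended treatment. Kernel methods \citep{kallus} borrow from nearby treatments and converge at nonparametric rates. Under smoothness alone, such rates cannot be avoided \citep{chengao}.

\citet{cai} proposed to learn a discretization of the treatment and then use discrete methods. When the mean outcome is a step function of a scalar treatment, their deep jump learning (DJL) estimator has error $O_p(n^{-1/2}+n^{-2\beta/(2\beta+p)}\log^8n)$, where the outcome is $\beta$-smooth in $p$ features. A learned discretization can therefore cost nothing in rate. Existing theory does not say when this happens, for two reasons. \textbf{First, it relies on estimating the outcome regression accurately.} The root-$n$ guarantee for DJL needs $2\beta>p$ and jumps of fixed size. \textbf{Second, beyond intervals, it takes the structure of the treatment as given.} \citet{demirer} assume a known feature map, and \citet{saito} an observed embedding. \citet{kaddour} learn a treatment representation, but their analysis assumes known basis functions.

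We answer the question for general treatment spaces and general classes of representations. Methodologically, we write the value as the trace of a finite-rank operator and estimate it by Gaussian elimination with minimum-norm test functions. \textbf{Neither the outcome regression nor the representation needs to be consistently estimable.} Theoretically, we prove an upper bound and a lower bound for arbitrary classes (Theorems \ref{t1} and \ref{t2}). \textbf{Together they identify metric entropy $\eta^{-2}$ as the threshold for root-$n$ evaluation} (Theorem \ref{t3}). We then find exact minimax rates for smooth representations (Theorem \ref{t4}) and for a hardest class of given entropy (Theorem \ref{t5}). These rates show that no condition on the order of the entropy can remove the logarithms from the characterization.

\section{Preliminaries}
We set up the model, then introduce the scores and complexity measures used below.

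\subsection{Problem Formulation}
We observe $n$ independent copies of a feature-treatment-outcome triplet $(X,A,Y)$, with $|Y|\le1$. The feature and treatment spaces are standard Borel. Let $\nu$ be a known probability measure on the treatment space, and let $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2(\nu)$. Write $b(\cdot|x)$ for the $\nu$-density of $A$ given $X=x$, and $Q(x,a)=\E(Y|X=x,A=a)$. For a deterministic policy $\pi$, put $T=\pi(X)$. Under consistency and unconfoundedness, the value of $\pi$ is $V=\E Q(X,T)$. We always assume the following.

\smallskip\noindent(A1) For a known $M\ge1$, we have $M^{-1}\le b\le M$, and $T$ has a $\nu$-density $f\le M$.\smallskip

Let $\Phi$ be a known collection of nonzero $r$-tuples of functions in $L^2(\nu)$. Our model is
\begin{equation}\label{model}
Q(x,a)=\sum_{k=1}^r q_k(x)\phi_k(a)\quad\text{for an unknown }\phi\in\Phi,
\end{equation}
where the $q_k$ are arbitrary measurable functions. A discretization corresponds to indicators $\phi_k$ of the cells of a partition. Intervals give Model 1 of \citet{cai}. The model depends on $\phi$ only through its span $S=S_\phi$, so we work with the class of normalized shapes
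\[
\Psi=\bigcup_{\phi\in\Phi}\{\psi\in S_\phi:\|\psi\|\le1\},\qquad \|v\|_\Psi=\sup_{\psi\in\Psi}|\ip\psi v|.
\]
If $P_S$ is the orthogonal projection onto $S$, then $\|P_Sv\|\le\|v\|_\Psi\le\|v\|$.

Fix a known design, meaning $\pi$, $b$ and the law of $X$. The minimax error $R_n$ is the infimum of those $t$ for which some estimator satisfies $\Pr(|\widehat V-V|\le t)\ge3/4$ throughout the model. Our estimators will not use the law of $X$.

\subsection{Doubly Robust Scores}
Define an operator $F$ on $L^2(\nu)$ by $\ip z{Fy}=\E\{z(T)\ip{Q(X,\cdot)}y\}$. Its kernel is $F(t,a)=f(t)\E\{Q(X,a)|T=t\}$, and $\|F\|\le\sqrt M$. Expand $Q(x,\cdot)$ in an orthonormal basis $\{\psi_j\}$ of $S$. Since $T$ has a density, this gives
\begin{equation}\label{trace}
F=FP_S,\qquad V=\sum_j\ip{\psi_j}{F\psi_j}=\tr F.
\end{equation}

Let $\widehat Q$ and $\widehat b$ be fixed functions, possibly fitted on independent data, with $|\widehat Q|\le1$ and $\widehat b\ge M^{-1}$. Let $\zeta$ be a known number with
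\[
\E\int\{Q(X,a)-\widehat Q(X,a)\}^2\{b(a|X)/\widehat b(a|X)-1\}^2\nu(da)\le\zeta^2.
\]
When $b$ is known, we take $\widehat b=b$, $\widehat Q=0$ and $\zeta=0$. The doubly robust score
\begin{equation}\label{score}
z(T)\Big[y(A)\frac{Y-\widehat Q(X,A)}{\widehat b(A|X)}+\ip{\widehat Q(X,\cdot)}y\Big]
\end{equation}
has second moment at most $10M^4\|z\|^2\|y\|^2$. By the Cauchy--Schwarz inequality, its mean is within $\sqrt M\zeta\|z\|\|y\|$ of $\ip z{Fy}$.

For $\tau\ge1$ and $N$ observations of variance $\sigma^2$, the median of $\lceil8\tau\rceil$ block means has error $O(\sigma\sqrt{\tau/N})$ with probability at least $1-e^{-\tau}$ \citep[Theorem 2]{lugosi}. If there are more blocks than observations, we use the estimate zero. Thus a fold containing a fixed fraction of the data gives an estimate of $\ip z{Fy}$ whose error is at most
\begin{equation}\label{mom}
C_0(\sqrt{\tau/n}+\zeta)\|z\|\|y\|
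\end{equation}
with probability at least $1-e^{-\tau}$. We call it the estimate \emph{at level $\tau$}.

\subsection{Metric Entropy and Chaining}
Let $H(\eta)$ be the logarithm of the smallest number of closed $L^2(\nu)$-balls of radius $\eta$ that cover $\Psi$. Let $\Hloc(\eta)$ be the supremum of $\log|\mathcal P|$ over finite $\eta/2$-separated sets $\mathcal P\subset\Psi$ contained in a ball of radius $\eta$. Then
\begin{equation}\label{local}
H(1)=0,\qquad H(\eta/2)\le H(\eta)+\Hloc(\eta).
\end{equation}
With $J_n=\lfloor\log_2n\rfloor$, define the truncated chaining functional
\[
\Gamma_n=1+\inf\ \sup_{\psi\in\Psi}\sum_{j=0}^{J_n}2^{j/2}\dist(\psi,\Psi_j),
\]
where the infimum is over $\Psi_j\subset\Psi$ with $|\Psi_j|\le2^{2^j}$. Choosing each $\Psi_j$ to be a nearly optimal net gives
\begin{equation}\label{dudley}
\Gamma_n\lesssim1+\int_0^1\sqrt{\min\{H(\eta),n\}}\,d\eta.
\end{equation}
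The majorizing measure theorem \citep{talagrand} gives $\Gamma_n\lesssim1+\E\sup_{\psi\in\Psi}\mathbb G(\psi)$, where $\mathbb G$ is the isonormal Gaussian process. In particular, $\Gamma_n$ is bounded whenever $\Psi$ is $\nu$-Donsker.

\section{Minimum-Norm Elimination}
Section \ref{s31} explains the method in rank one. Section \ref{s32} extends the idea, and Section \ref{s33} gives the details.

\subsection{Toy Example}\label{s31}
Let $X$ and $A$ be independent and uniform on $[0,1]$, and let $\pi(x)=x$. Suppose $Q(x,a)=q(x)\phi(a)$ with $\int\phi=1$. The toy example of \citet{cai} has this product form. Here $V=\ip q\phi$, $F1=q$, and, whenever $\ip wq\ne0$,
\[
\ip w\phi=\ip w{Fw}/\ip w{F1}.
\]
Both terms of the ratio can be estimated by (\ref{score}). To first order, the resulting error is $O\{n^{-1/2}\|w\|^2/\ip wq\}$. We therefore want a function $w$ for which $\|w-q\|_\Psi$ is small and $\ip wq\ge\|w\|^2$.

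A rough $q$ cannot be estimated in $L^2$. It does, however, admit a convex confidence set of $\|\cdot\|_\Psi$-diameter $O(\Gamma_n/\sqrt n)$. \textbf{The point of smallest $L^2$ norm in this set has both properties.} The second is the variational inequality for projection onto a convex set.

\subsection{The Main Idea}\label{s32}
In general, the constant function is replaced by an \emph{anchor}: a finite-dimensional space $\cE$ with $\|\psi-P_\cE\psi\|\le\|\psi\|/2$ for all $\psi\in S$. The operator $F$ may be strong in some directions of $\cE$ and arbitrarily weak in others. We remove these directions one at a time, strongest first.

An \emph{elimination sequence} starts at $\cE_1=\cE$. Round $k=1,\dots,m$ produces a unit vector $e_k\in\cE_k$, functions $z_k,w_k\in L^2(\nu)$ and a vector $c_k\in\cE$, with
\[
\gamma_k:=\ip{c_k}{e_k}>0,\qquad \cE_{k+1}=\cE_k\cap c_k^\perp.
\]
Here $w_k$ is a surrogate for $Fe_k$, and $\ip{c_k}e$ estimates $\ip{z_k}{Fe}$. Let $\mathbf G_{kl}=\ip{c_k}{e_l}$, and let $\mathbf U_{kl}$ estimate $\ip{z_k}{Fw_l}$. The matrix $\mathbf G$ is lower triangular with positive diagonal. The value estimator is
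\begin{equation}\label{est}
\widehat V_\cE=\tr(\mathbf G^{-1}\mathbf U),
\end{equation}
or zero if $m=0$. The algebra is that of Wedderburn rank reduction \citep{chu}. Our task is to choose the test functions so that the error does not depend on the singular values of $F$.

\subsection{The Complete Algorithm}\label{s33}
Fix $\delta\in(0,1)$ and sets $\Psi_j$ whose chaining sums are at most $\Gamma_n$. Let $j_0$ be the least integer with $2^{j_0}\ge4r\Gamma_n^2$. If $j_0>J_n$, return zero. Otherwise, for large constants $C_1,C_2$ depending on $(r,M)$, set
\[
\tau=C_1\{\Gamma_n^2+\log(1/\delta)\},\qquad\epsilon=C_2(\sqrt{\tau/n}+\zeta),\qquad\rho_k=2(2r)^{k/2}\epsilon.
\]

\textbf{Step 1: data splitting.} Form folds $0,1,\dots,2r+1$ of equal size, discarding any remainder.

\textbf{Step 2: elimination.} For each pair $\mathbf a,\mathbf a'\in\Psi_{j_0}^r$, let $\cE$ be the span of their entries and proceed as follows.
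\begin{enumerate}
\item Apply Lemma \ref{pilot} of the appendix on fold $0$ to each vector of an orthonormal basis of $\cE$. Extend linearly to a pilot estimate $\widetilde F$ of $F$ on $\cE$.
\item In round $k$, stop if $\cE_k=\{0\}$. Otherwise, for each $e$ in an orthonormal basis of $\cE_k$, compute
\[
w(e)=\arg\min\{\|w\|:\|w-\widetilde Fe\|_\Psi\le\rho_k\}.
\]
Let $e_k$ maximize $\|w(e)\|$. Put $z_k=w_k=w(e_k)$ and $\lambda_k=\|w_k\|$. Stop if $\lambda_k\le2\epsilon$.
\item On fold $k$, estimate $\ip{w_k}{Fe}$ at level $\tau$ for $e$ in an orthonormal basis of $\cE$. These estimates are the coordinates of $c_k$. If $\gamma_k\le0$, output zero for this pair. Otherwise round $k$ is complete, and the next round begins.
\item After stopping, estimate $\mathbf U$ at level $\tau$ on the last fold, using the $m$ completed rounds. Let $\widehat V_{\mathbf a,\mathbf a'}$ be (\ref{est}).
\end{enumerate}
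Each completed round lowers the dimension by one, so $m\le2r$.

\textbf{Step 3: aggregation.} Return $\widehat V=\min_{\mathbf a}\max_{\mathbf a'}\widehat V_{\mathbf a,\mathbf a'}$. Combining estimators that are each valid for a pair of models is an idea from \citet{cailow} and \citet{juditsky}.

\section{Theory}
The proofs are in the appendix. The upper bounds use only (A1). The lower bounds for general classes hold for every design and class that also satisfy the following conditions.

\smallskip\noindent(A2) $f\ge M^{-1}$.

\noindent(A3) $\|\psi\|_\infty\le\kappa$ for all $\psi\in\Psi$, for some $\kappa<\infty$.\smallskip

For partitions, (A3) says that every nonnull cell has measure at least $\kappa^{-2}$. It is the usual overlap condition for the discretized treatment.

\subsection{Properties under a General Class}
\begin{theorem}\label{t1}
Suppose (\ref{model}) and (A1) hold. With probability at least $1-\delta$,
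\[
|\widehat V-V|\le C\Big\{\frac{\Gamma_n+\sqrt{\log(1/\delta)}}{\sqrt n}+\zeta\Big\},
\]
where $C$ depends only on $r$ and $M$.
\end{theorem}

Three consequences are worth noting. First, with a known propensity score, every Donsker class admits root-$n$ evaluation and uniformly valid confidence intervals of length $O(n^{-1/2})$. Second, the bound involves no feature dimension, feature smoothness, jump size or spectral gap. Third, an estimated propensity score adds only the product error $\zeta$.

\begin{theorem}\label{t2}
Suppose (A1)--(A3) hold. There are a constant $c=c(M,\kappa)>0$ and an absolute constant $C$ such that $R_n\ge cn^{-1/2}$ and
\[
R_n\ge c\min\big[\eta^2,\ n^{-1/2}\{\eta^2\Hloc(\eta)\}^{1/4}\big]
\]
for every $\eta\in(0,1]$ with $\eta^2\Hloc(\eta)\ge C$.
\end{theorem}

Theorem \ref{t2} assumes no convexity or product structure. It turns a large packing of any shape into an obstruction to estimating the single number $V$. Combining the two theorems gives our main result.

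\begin{theorem}\label{t3}
Suppose (A1)--(A3) hold for a fixed class $\Phi$.
\begin{enumerate}
\item[(i)] $R_n\to0$ if and only if $H(\eta)<\infty$ for every $\eta>0$.
\item[(ii)] $R_n=O(n^{-1/2}\log^an)$ for some $a\ge0$ if and only if $H(\eta)=O\{\eta^{-2}\log^{a'}(1/\eta)\}$ as $\eta\to0$ for some $a'\ge0$.
\item[(iii)] If $\int_0^1\sqrt{H(\eta)}\,d\eta<\infty$, then $R_n\asymp n^{-1/2}$. If $R_n\asymp n^{-1/2}$, then $H(\eta)=O(\eta^{-2})$.
\item[(iv)] If $H(\eta)\asymp\eta^{-\alpha}$ with $\alpha>2$, then $n^{-4/(\alpha+6)}\lesssim R_n\lesssim n^{-1/\alpha}$.
\end{enumerate}
\end{theorem}

Table \ref{tab} applies the theorem using classical entropy estimates (\citealp[Chapter 8]{dudley}; \citealp[Sections 2.6--2.7]{vdv}). For example, suppose the mean outcome depends on the doses only through which side of an unknown monotone contour they lie on. Evaluation at nearly the parametric rate is then possible for two drugs and impossible for three.

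\begin{table}[ht]
\centering\small
\caption{Consequences of Theorem \ref{t3}. All cells have measure at least a small constant. In the last three rows, $\nu$ is uniform on $[0,1]^d$ with $d\ge2$. At equality in those rows, $R_n=O(n^{-1/2}\log n)$. In all other positive cases, $R_n\asymp n^{-1/2}$.}\label{tab}
\begin{tabular}{lll}
\toprule
Unknown structure & $H(\eta)$ & Nearly root-$n$\\
\midrule
$r$ cells from a VC class (intervals, trees, networks) & $O\{\log(1/\eta)\}$ & always\\
Shapes of uniformly bounded variation on $[0,1]$ & $O(\eta^{-1})$ & always\\
Two cells split by a graph from a $C^s$ ball & $\asymp\eta^{-2(d-1)/s}$ & iff $s\ge d-1$\\
Two cells, one convex & $\asymp\eta^{-(d-1)}$ & iff $d\le3$\\
Two cells split by a monotone contour & $\asymp\eta^{-2(d-1)}$ & iff $d\le2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Exact Minimax Rates}
Let $\nu$ be uniform on $[0,1]^d$, and fix $s>0$, $\beta\ge0$ and $L\ge2$. The \emph{smooth model} is (\ref{model}) with $\Phi$ consisting of all $r$-tuples for which every unit vector of $S_\phi$ has H\"older norm $\|\psi\|_{C^s}\le L$. If $\beta>0$, we also impose smoothness on the feature side: $\|F(\cdot,a)\|_{C^\beta}\le L$ for all $a$. If $\beta=0$, the $q_k$ remain arbitrary.

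\begin{theorem}\label{t4}
Under (A1) and (A2), the minimax error in the smooth model is
\[
R_n\asymp\begin{cases}n^{-1/2},& s\ge d/2,\\[2pt] n^{-3(s+\beta)/\{2(d+s+3\beta)\}},& s<d/2.\end{cases}
\]
The constants depend only on $(r,M,d,s,\beta,L)$.
\end{theorem}

There is no logarithm at $s=d/2$. For $s<d/2$, the rate is slower than $n^{-1/2}$ for every finite $\beta$. This differs from the average effect of a binary treatment, where the smoothness of one nuisance function compensates for the roughness of the other \citep{robins}.

\begin{theorem}\label{t5}
Let $\nu$ be uniform on $[0,1]$, and suppose (A1) and (A2) hold. For every $\alpha\ge2$, there is a class with $r=1$ that satisfies (A3) and $H(\eta)\asymp\eta^{-\alpha}$, for which
\[
R_n\asymp n^{-1/2}\log n\quad(\alpha=2),\qquad R_n\asymp n^{-1/\alpha}\quad(\alpha>2).
\]
\end{theorem}

Thus the bound of Theorem \ref{t1} is attained. The smooth model with $\beta=0$ has entropy exponent $\alpha=d/s$, yet for every $\alpha\ge2$ its rate is strictly faster. The order of the entropy therefore determines the threshold, but it does not determine the rate at or above the threshold.

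\subsection{Comparison with Existing Methods}
For step functions with at most $r$ intervals, each of length at least $\kappa^{-2}$, we have $H(\eta)\lesssim\log(e\kappa/\eta)$. Theorem \ref{t1} then removes the term $n^{-2\beta/(2\beta+p)}\log^8n$ from the DJL bound, removes the smoothness assumption, and is uniform in the jump sizes. Our density condition on $\pi(X)$ is stronger than the condition of \citet{cai}, which concerns only neighborhoods of the jumps.

For an $s$-smooth regression function of unrestricted rank, an integral over a submanifold of codimension $d$ has minimax rate $n^{-s/(2s+d)}$ \citep{chengao}. The graph of a smooth policy is such a submanifold. For a Lipschitz response to one dose this rate is $n^{-1/3}$, and the DJL guarantee is at best $n^{-1/5}$. When the individual response curves are combinations of $r$ unknown Lipschitz shapes, normalized as above, Theorem \ref{t4} gives $n^{-1/2}$.

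\section{Discussion}
We have characterized, up to logarithms, when an unknown discretization or representation of the treatment costs nothing in rate. The results concern statistical limits. The general estimator enumerates nets and need not be computationally efficient, although the estimator constructed for $s\le d/2$ in Theorem \ref{t4} runs in polynomial time and also applies to smoother shapes. Our constants grow rapidly with $r$, and we do not claim semiparametric efficiency. It remains open to find a complexity measure that gives the exact rate for every class above the threshold.

\begin{thebibliography}{99}\small
\bibitem[Alweiss et al.(2021)]{alweiss} Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. \emph{Ann. Math.} 194.
\bibitem[Bartl and Mendelson(2025)]{bartl} Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv preprint.
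\bibitem[Cai et al.(2021)]{cai} Cai, H., Shi, C., Song, R. and Lu, W. (2021). Deep jump learning for off-policy evaluation in continuous treatment settings. \emph{NeurIPS}. arXiv:2010.15963.
\bibitem[Cai and Low(2004)]{cailow} Cai, T. T. and Low, M. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32.
\bibitem[Chen and Gao(2026)]{chengao} Chen, X. and Gao, W. Y. (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.
\bibitem[Chu et al.(1995)]{chu} Chu, M., Funderlic, R. and Golub, G. (1995). A rank-one reduction formula and its applications to matrix factorizations. \emph{SIAM Rev.} 37.
\bibitem[Demirer et al.(2019)]{demirer} Demirer, M., Syrgkanis, V., Lewis, G. and Chernozhukov, V. (2019). Semi-parametric efficient policy learning with continuous actions. arXiv:1905.10116.
\bibitem[Dud\'ik et al.(2011)]{dudik} Dud\'ik, M., Langford, J. and Li, L. (2011). Doubly robust policy evaluation and learning. \emph{ICML}.
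\bibitem[Dudley(1999)]{dudley} Dudley, R. M. (1999). \emph{Uniform Central Limit Theorems}. Cambridge.
\bibitem[Juditsky and Nemirovski(2020)]{juditsky} Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Inf. Inference} 9.
\bibitem[Kaddour et al.(2021)]{kaddour} Kaddour, J., Zhu, Y., Liu, Q., Kusner, M. and Silva, R. (2021). Causal effect inference for structured treatments. \emph{NeurIPS}.
\bibitem[Kallus and Zhou(2018)]{kallus} Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. \emph{AISTATS}.
\bibitem[Lelarge and Miolane(2019)]{lelarge} Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} 173.
\bibitem[Lugosi and Mendelson(2019)]{lugosi} Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19.
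\bibitem[Robins et al.(2009)]{robins} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\bibitem[Saito and Joachims(2022)]{saito} Saito, Y. and Joachims, T. (2022). Off-policy evaluation for large action spaces via embeddings. \emph{ICML}.
\bibitem[Talagrand(2014)]{talagrand} Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.
\bibitem[van der Vaart and Wellner(1996)]{vdv} van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\appendix
\section{Technical Proof}
The symbol $\lesssim$ hides constants that depend only on the fixed parameters of the statement being proved. We write $(q\otimes\psi)(t,a)=q(t)\psi(a)$, and use $\|\cdot\|$ also for the norm of $L^2(\nu\otimes\nu)$. Mutual information is denoted by $I$. We state five lemmas, prove them, and then prove the theorems. The first two lemmas serve the upper bounds.

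\begin{lemma}\label{elim}
Let $\cE$ be an anchor of dimension at most $h$. Suppose an elimination sequence and positive numbers $\lambda_k,\epsilon,K$ satisfy the following for all $k,l\le m$ and unit vectors $e\in\cE$.
\begin{enumerate}
\item[(E1)] $|\ip{c_k}e|\le K\gamma_k\lambda_l/\lambda_k$ whenever $l\le k$ and $e\in\cE_l$.
\item[(E2)] $|\ip{c_k}e-\ip{z_k}{Fe}|\le K\epsilon\gamma_k/\lambda_k$ and $|\mathbf U_{kl}-\ip{z_k}{Fw_l}|\le K\epsilon\gamma_k\lambda_l/\lambda_k$.
\item[(E3)] $\|P_Sw_k\|\le K\lambda_k$ and $\|P_S(Fe_k-w_k)\|\le K\epsilon$. Also $\|P_SFe\|\le K\epsilon$ if $e\in\cE_{m+1}$.
\end{enumerate}
Then $|\widehat V_\cE-V|\le C(h,K)\epsilon$.
\end{lemma}

\begin{lemma}\label{pilot}
Suppose $j_0\le J_n$ and $\tau\ge\Gamma_n^2$. For any fixed unit vector $e$, one fold yields $\widetilde v$ with $\|\widetilde v-Fe\|_\Psi\lesssim\sqrt{\tau/n}+\zeta$, with probability at least $1-e^{-\tau}$.
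\end{lemma}

For the lower bounds, a \emph{balanced sample with mean $G$} consists of $n$ independent triplets $(T,A,Y)$ with $(T,A)\sim\nu\otimes\nu$, $Y\in\{-1,1\}$ and $\E(Y|T,A)=G(T,A)$. If $G$ is random, $\mathbb P_G$ denotes the marginal law of the sample.

\begin{lemma}\label{test}
Assume (A1) and (A2). For $i=0,1$, let $G_i=q^{(i)}\otimes\psi^{(i)}$ be random, with $|G_i|\le1$ and $\psi^{(i)}\in\bigcup_\phi S_\phi$. Suppose $\mathbb P_{G_0}$ and $\mathbb P_{G_1}$ are within $0.1$ in total variation. Suppose also that, for some $t_0$ and $t>0$, each of the events
\[
\ip{q^{(0)}}{\psi^{(0)}}\le t_0-t,\qquad \ip{q^{(1)}}{\psi^{(1)}}\ge t_0+t
\]
has probability at least $0.9$. Then $R_n\ge t/M$. Only laws whose kernels $F$ are realizations of $G_i/M$ are needed for this bound.
\end{lemma}

\begin{lemma}\label{info}
Let $\theta$ be a finite-valued random parameter, and let $|G_\theta|,|D_\theta|\le1/2$. Let $\cF$ consist of two balanced samples, independent given $\theta$, with means $2G_\theta$ and $2D_\theta$. Then
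\[
\KL(\mathbb P_{G+D}\,\|\,\mathbb P_G)\le4n\,\E\|\E(D_\theta|\cF)\|^2,\qquad I(\theta;\cF)\le4n\,\E(\|G_\theta\|^2+\|D_\theta\|^2).
\]
\end{lemma}

\begin{lemma}\label{gibbs}
Let $\mathcal P$ be a finite $\eta/2$-separated subset of a ball of radius $\eta$ in $L^2(\nu)$, with $H=\log|\mathcal P|>0$. There are a point $\bar\psi$ in its convex hull and a random vector $u$, with $\bar\psi+u\in\mathcal P$, such that
\[
\|u\|\le2\eta,\qquad\Pr(\|u\|<\eta/4)\le e^{-H/2},\qquad\E e^{\ip vu}\le e^{\eta^2\|v\|^2/(2H)}\ \text{ for all }v.
\]
\end{lemma}

Lemma \ref{pilot} combines robust means with chaining, as in \citet{bartl}. The use of posterior overlaps with Lemma \ref{info} is inspired by the analysis of spiked matrices \citep{lelarge}. Lemma \ref{gibbs} is a Hilbert space analogue of passing to a spread subfamily of sets \citep{alweiss}.

\subsection{Proof of Lemma \ref{elim}}
Dividing $c_k$, $z_k$ and row $k$ of $\mathbf U$ by $\gamma_k$ leaves (\ref{est}) unchanged, so assume $\gamma_k=1$. By (E1), the matrix $(\lambda_k\mathbf G_{kl}/\lambda_l)$ is unit lower triangular with bounded entries. Its order is at most $h$, so its inverse is bounded. This means
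\begin{equation}\label{inv}
|(\mathbf G^{-1})_{lk}|\lesssim\lambda_k/\lambda_l.
\end{equation}
Define $Bv=\sum_{k,l}w_l(\mathbf G^{-1})_{lk}\ip{z_k}v$. Then $\tr(BF)=\sum_{k,l}(\mathbf G^{-1})_{lk}\ip{z_k}{Fw_l}$. By (E2) and (\ref{inv}), $|\widehat V_\cE-\tr(BF)|\lesssim\epsilon$.

It remains to compare $\tr(BF)$ with $V$. The map $e\mapsto e-\ip{c_k}ee_k$ sends $\cE_k$ into $\cE_{k+1}$, and it is bounded by (E1) with $l=k$. Hence every unit vector $e\in\cE$ can be written as
\[
e=\sum_lt_le_l+e_*,\qquad e_*\in\cE_{m+1},\qquad|t_l|+\|e_*\|\lesssim1.
\]
By (E3), $\|P_S(Fe-\sum_lt_lw_l)\|\lesssim\epsilon$. Since $\ip{c_k}e=\sum_l\mathbf G_{kl}t_l$, we also have
\[
BFe-\sum_lt_lw_l=\sum_{k,l}w_l(\mathbf G^{-1})_{lk}\{\ip{z_k}{Fe}-\ip{c_k}e\}.
\]
By (E2), (E3) and (\ref{inv}), the projection of this vector onto $S$ has norm $O(\epsilon)$. Thus $\|P_S(F-BF)e\|\lesssim\epsilon\|e\|$ on $\cE$.

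Because $\cE$ is an anchor, $\dim S\le h$, and $P_SP_\cE:S\to S$ has an inverse of norm at most $2$. Each basis vector $\psi_j$ of $S$ therefore equals $P_Sv_j$ for some $v_j\in\cE$ with $\|v_j\|\le2$. By (\ref{trace}), $F\psi_j=Fv_j$ and
\[
|V-\tr(BF)|=\Big|\sum_j\ip{\psi_j}{(F-BF)v_j}\Big|\lesssim\epsilon.
\]

\subsection{Proof of Lemma \ref{pilot}}
Put $\mathcal L_{j_0}=\Psi_{j_0}$ and $\mathcal L_j=\{\psi-\psi':\psi\in\Psi_j,\psi'\in\Psi_{j-1}\}$ for $j_0<j\le J_n$. For each $z\in\mathcal L_j$, estimate $\ip z{Fe}$ at level $\tau+2^{j+2}$. Let $\widetilde v$ be the function of smallest norm whose inner products agree with all these estimates within the tolerances (\ref{mom}). If none exists, put $\widetilde v=0$.

Since $|\mathcal L_j|\le2^{2^{j+1}}$, the function $Fe$ is feasible with probability at least $1-e^{-\tau}$. On this event, $\|\widetilde v\|\le\sqrt M$. Using nearest points in the sets $\Psi_j$, write any $\psi\in\Psi$ as $\sum_{j=j_0}^{J_n}\ell_j+\ell_*$ with $\ell_j\in\mathcal L_j$. We have $\dist(\psi,\Psi_j)\le\Gamma_n2^{-j/2}$ and $2^{j_0/2}\asymp\Gamma_n$. Together with the bound on the chaining sum, these give
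\[
\sum_j\|\ell_j\|\lesssim1,\qquad\sum_j2^{j/2}\|\ell_j\|\lesssim\Gamma_n,\qquad\|\ell_*\|\lesssim\Gamma_n/\sqrt n.
\]
Summing the tolerances yields $|\ip\psi{\widetilde v-Fe}|\lesssim(\sqrt\tau+\Gamma_n)/\sqrt n+\zeta$.

\subsection{Proof of Lemma \ref{test}}
Let $g(x)=1/\{Mf(\pi(x))\}\le1$. Given a balanced observation $(T,A,Y)$ with mean $G=q\otimes\psi$, draw $X$ from its conditional law given $\pi(X)=T$. Keep $(X,A,Y)$ with probability $b(A|X)/M$. The retained pairs have subprobability law $g(x)b(a|x)P_X(dx)\nu(da)$. On rejection, draw $(X,A)$ from the law proportional to $\{1-g(x)\}b(a|x)P_X(dx)\nu(da)$, and let $Y$ be a fair sign.

This transformation does not depend on $G$. Its output follows the given design, with $Q(x,a)=g(x)q(\pi(x))\psi(a)$. That law satisfies (\ref{model}), has kernel $G/M$, and has value $\ip q\psi/M$. If $R_n<t/M$, thresholding an estimator at $t_0/M$ would test $\mathbb P_{G_0}$ against $\mathbb P_{G_1}$ with total error at most $2(0.25+0.1)=0.7$. Every test has total error at least $0.9$, a contradiction.

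\subsection{Proof of Lemma \ref{info}}
The divergence $\mathrm{kl}(t)$ of a sign with mean $t$ from a fair sign satisfies
\begin{equation}\label{kl}
t^2/2\le\mathrm{kl}(t)\le t^2.
\end{equation}
Comparing all outcomes with fair signs gives the bound on $I(\theta;\cF)$.

For each $i$, select the $i$th observation of one of the two samples by a fair coin. The result has law $\mathbb P_{G+D}$. If the outcomes of the second sample are replaced by fair signs, the result has law $\mathbb P_G$. Let $\cF_{i-1}$ contain the first sample and the first $i-1$ observations of the second. The next pair $(T,A)$ is independent of $(\theta,\cF_{i-1})$. Data processing, the chain rule and (\ref{kl}) therefore give
\[
\KL(\mathbb P_{G+D}\,\|\,\mathbb P_G)\le4\sum_{i=1}^n\E\|\E(D_\theta|\cF_{i-1})\|^2.
\]
Jensen's inequality allows each $\cF_{i-1}$ to be replaced by $\cF$.

\subsection{Proof of Lemma \ref{gibbs}}
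Put $t=H/(2\eta^2)$ and $Z(v)=\sum_{\psi\in\mathcal P}\exp(-t\|\psi-v\|^2)$. Projection onto the convex hull of $\mathcal P$ cannot decrease $Z$. Hence $Z$ has a global maximizer $\bar\psi$ in that compact hull. Draw $\psi\in\mathcal P$ with probability $\exp(-t\|\psi-\bar\psi\|^2)/Z(\bar\psi)$, and set $u=\psi-\bar\psi$. Then $\|u\|\le2\eta$, and
\[
\E e^{2t\ip vu}=e^{t\|v\|^2}Z(\bar\psi+v)/Z(\bar\psi)\le e^{t\|v\|^2}.
\]
Rescaling $v$ gives the exponential bound. Evaluating $Z$ at the center of the ball shows that $Z(\bar\psi)\ge e^{H/2}$, so each atom has mass at most $e^{-H/2}$. At most one point of $\mathcal P$ lies at distance less than $\eta/4$ from $\bar\psi$.

\subsection{Proof of Theorem \ref{t1}}
If $j_0>J_n$, then $\Gamma_n\gtrsim\sqrt n$, and the claim follows from $|V|\le r\sqrt M$. Otherwise we proceed in three parts.

\smallskip\noindent\textit{Part 1: the good event.} There are at most $2^{16r^2\Gamma_n^2}$ pairs $(\mathbf a,\mathbf a')$. Each invokes Lemma \ref{pilot} at most $2r$ times and (\ref{mom}) at most $8r^2$ times. The test functions used on a fold depend only on earlier folds. For large $C_1$ and $C_2$, a union bound therefore shows that, with probability at least $1-\delta$,
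\begin{equation}\label{good}
\|\widetilde Fe-Fe\|_\Psi\le\epsilon,\quad|\ip{c_k}e-\ip{w_k}{Fe}|\le\epsilon\lambda_k,\quad|\mathbf U_{kl}-\ip{w_k}{Fw_l}|\le\epsilon\lambda_k\lambda_l
\end{equation}
for all pairs, all computed quantities and all unit $e\in\cE$. We work on this event.

\smallskip\noindent\textit{Part 2: verification of (E1)--(E3).} Let $l\le m+1$, and let $e\in\cE_l$ be a unit vector. A linear combination of the minimizers from round $l$ gives $w$ with
\begin{equation}\label{comb}
\|w\|\le\sqrt{2r}\lambda_l,\qquad\|w-\widetilde Fe\|_\Psi\le\rho_{l+1}.
\end{equation}
It follows that $\lambda_{l+1}\le\sqrt{2r}\lambda_l$ whenever both are defined.

If $\|v\|_\Psi\le\epsilon$, then $Fe_k-v$ is feasible in the problem defining $w_k$. Since $w_k$ is the projection of zero onto a closed convex set,
\[
\ip{w_k}{Fe_k}\ge\lambda_k^2+\ip{w_k}v.
\]
When $\lambda_k>2\epsilon$, (\ref{good}) gives $\gamma_k\ge\ip{w_k}{Fe_k}/2$. In particular, the case $\gamma_k\le0$ never occurs. By symmetry and homogeneity in $v$,
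\begin{equation}\label{pivot}
\gamma_k\ge\lambda_k^2/2,\qquad|\ip{w_k}v|\le2\gamma_k\|v\|_\Psi/\epsilon\quad\text{for all }v\in L^2(\nu).
\end{equation}

For $l\le k$ and unit $e\in\cE_l$, (\ref{comb}) gives $Fe=w+v$ with $\|w\|\lesssim\lambda_l$ and $\|v\|_\Psi\lesssim\epsilon$. Using (\ref{good}), (\ref{pivot}) and $\lambda_k\lesssim\lambda_l$, we obtain
\[
|\ip{c_k}e|\lesssim\lambda_k\lambda_l+\gamma_k+\epsilon\lambda_k\lesssim\gamma_k\lambda_l/\lambda_k.
\]
This is (E1). Condition (E2) follows from (\ref{good}) and $\gamma_k\ge\lambda_k^2/2$. The first two claims of (E3) follow from the definition of $w_k$ and (\ref{good}). For the last, either $\cE_{m+1}=\{0\}$, or $\lambda_{m+1}\le2\epsilon$ and (\ref{comb}) applies.

\smallskip\noindent\textit{Part 3: aggregation.} Each vector of an orthonormal basis of $S$ is within $\Gamma_n2^{-j_0/2}\le1/(2\sqrt r)$ of $\Psi_{j_0}$. Let $\mathbf a^*$ list these approximants, padded to length $r$. Its span is an anchor, as is any larger finite-dimensional space. By Lemma \ref{elim}, $|\widehat V_{\mathbf a,\mathbf a'}-V|\le C\epsilon$ whenever either index equals $\mathbf a^*$. Hence
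\[
V-C\epsilon\le\min_{\mathbf a}\widehat V_{\mathbf a,\mathbf a^*}\le\widehat V\le\max_{\mathbf a'}\widehat V_{\mathbf a^*,\mathbf a'}\le V+C\epsilon.
\]

\subsection{Proof of Theorem \ref{t2}}
For a unit vector $\psi\in\Psi$, consider the means $\pm c\kappa^{-2}n^{-1/2}\psi\otimes\psi$. By (\ref{kl}), each sample has divergence at most $c^2$ from a sample of fair signs. Pinsker's inequality and Lemma \ref{test} give $R_n\gtrsim n^{-1/2}$.

For the second bound, take a finite set $\mathcal P$ as in the definition of $\Hloc(\eta)$, and write $H=\log|\mathcal P|$. It suffices to prove the bound with $H$ in place of $\Hloc(\eta)$, assuming that $H\eta^2$ exceeds a large absolute constant.

\smallskip\noindent\textit{Part 1: two priors.} Let $u,u'$ be independent copies from Lemma \ref{gibbs}, and put $\theta=(u,u')$. Define
\[
G_1=\mu\,u\otimes(\bar\psi+u),\qquad G_0=\mu\,u\otimes(\bar\psi+u'),\qquad\mu=c\min\Big\{1,\frac{(H\eta^2)^{1/4}}{\sqrt n\,\eta^2}\Big\},
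\]
where $c\le1/(8\kappa^2)$. By (A3), $|\bar\psi|\le\kappa$ and $|u|,|u'|\le2\kappa$.

Lemma \ref{gibbs} gives $\E\ip uv^2\le\eta^2/H$ for $\|v\|\le1$. Thus each of $|\ip u{\bar\psi}|$ and $|\ip u{\bar\psi+u'}|$ exceeds $\eta^2/64$ with probability at most $64^2/(H\eta^2)$. Also $\|u\|^2\ge\eta^2/16$, except with probability $e^{-H/2}$. Consequently, each of the events
\[
\mu\ip u{\bar\psi+u}\ge3\mu\eta^2/64,\qquad\mu\ip u{\bar\psi+u'}\le\mu\eta^2/64
\]
has probability at least $0.9$.

\smallskip\noindent\textit{Part 2: indistinguishability.} Apply Lemma \ref{info} with $G_\theta=\mu\,u\otimes\bar\psi$, and with $D_\theta$ equal to $\mu\,u\otimes u$ or $\mu\,u\otimes u'$. In either case, $I(\theta;\cF)\le80n\mu^2\eta^2$. Let $\theta_*=(u_*,u_*')$ be a conditionally independent draw from the posterior given $\cF$. It has the same marginal law as $\theta$, and $I(\theta;\theta_*)\le I(\theta;\cF)$.

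Under the product of the two marginals, $\xi=\ip u{u_*}$ is sub-Gaussian with variance proxy $\sigma^2=4\eta^4/H$. Hence $\exp\{\xi^2/(4\sigma^2)\}$ has mean at most $\sqrt2$ under that law. The variational inequality $\E_Pg\le\KL(P\|P')+\log\E_{P'}e^g$ now gives, under the joint law,
\[
\E\ip u{u_*}^2\le16\eta^4(1+80n\mu^2\eta^2)/H.
\]
The same bound holds for $\E\ip{u'}{u_*'}^2$. Moreover, $\E\|\E(D_\theta|\cF)\|^2=\E\ip{D_\theta}{D_{\theta_*}}$. This equals either $\mu^2\E\ip u{u_*}^2$ or $\mu^2\E\{\ip u{u_*}\ip{u'}{u_*'}\}$. By the Cauchy--Schwarz inequality, for $i=0,1$,
\[
\KL(\mathbb P_{G_i}\,\|\,\mathbb P_G)\le64n\mu^2\eta^4(1+80n\mu^2\eta^2)/H\le64(c^2+80c^4).
\]
For small $c$, Pinsker's inequality puts $\mathbb P_{G_0}$ and $\mathbb P_{G_1}$ within $0.1$ in total variation. Lemma \ref{test} gives $R_n\ge\mu\eta^2/(64M)$.

\subsection{Proof of Theorem \ref{t3}}
All upper bounds on $R_n$ follow from Theorem \ref{t1} and (\ref{dudley}). For (i), divide (\ref{dudley}) by $\sqrt n$ and use dominated convergence.

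If $H$ is infinite at some scale, then so is $\Hloc$, by (\ref{local}). Theorem \ref{t2} then bounds $R_n$ away from zero. This completes (i).

Suppose $R_n=O(n^{-1/2}\log^an)$. For small $\eta$ and $n=\lceil\eta^{-5}\rceil$, we have $R_n=o(\eta^2)$. Theorem \ref{t2} therefore forces $\Hloc(\eta)\lesssim\eta^{-2}\log^{4a}(1/\eta)$. Since $H$ is finite by (i), summing (\ref{local}) over dyadic scales gives the same bound for $H$. This proves (ii). The case $a=0$, together with $R_n\gtrsim n^{-1/2}$, proves (iii).

Under (iv), there is a fixed integer $k$ with $H(2^{-k}\eta)-H(\eta)\gtrsim\eta^{-\alpha}$ for small $\eta$. By (\ref{local}), some $\eta'\in[2^{-k}\eta,\eta]$ has $\Hloc(\eta')\gtrsim\eta^{-\alpha}$. Take $\eta=n^{-2/(\alpha+6)}$ and apply Theorem \ref{t2} at $\eta'$.

\subsection{Proof of Theorem \ref{t4}}
The constant means $\pm cn^{-1/2}$ in Lemma \ref{test} give $R_n\gtrsim n^{-1/2}$. For $s>d/2$, Theorem \ref{t1} applies with $H(\eta)\lesssim\eta^{-d/s}$. Assume from now on that $s\le d/2$ and that $n$ is large. Parts 1--3 prove the upper bound, and Part 4 proves the lower bound.

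\smallskip\noindent\textit{Part 1: approximation.} Let $P_j$ project onto piecewise polynomials of degree at most $\lceil\max(s,\beta)\rceil$ on dyadic cubes of side $2^{-j}$. Its rank is $O(2^{jd})$, and Taylor's theorem gives the operator bounds
\[
\|(I-P_j)P_S\|\lesssim2^{-js},\qquad\|(I-P_j)F\|\lesssim2^{-j\beta}.
\]
The range $\cE$ of $P_j$, for a sufficiently large fixed $j$, is thus an anchor of bounded dimension. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. Let $J$ be the least integer with $2^{J(d+s+3\beta)}\ge n^{3/2}$, and set
\[
\Lambda=2^{J(d-2s)/3}\ge1,\qquad\epsilon=\Lambda/\sqrt n\asymp2^{-J(s+\beta)}.
\]
This $\epsilon$ is the claimed rate. For every integer $j\ge0$, define
\[
\Omega_j=\sum_{i=0}^J2^{-3d(i-j)_+/4}\Delta_i,\qquad N_j(v)=\ip v{\Omega_jv}^{1/2},\qquad\sigma_j^2=\frac{2^{jd}}{n\Lambda}.
\]
The squared Hilbert--Schmidt norm of $\Omega_j$ is $O(2^{jd})$. Both $\|\Omega_jv\|$ and $\|P_{j\wedge J}v\|$ are at most $N_j(v)$. Also
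\begin{equation}\label{mono}
N_j\le N_{j+1}\le2^{3d/8}N_j,\qquad\sigma_{j+1}=2^{d/2}\sigma_j.
\end{equation}
If $e$ is a unit vector with $N_j(Fe)\lesssim\sigma_j$, then $\|\Delta_iFe\|\lesssim2^{3d(i-j)/8}\sigma_j$ for $j<i\le J$. Since $2^{J(d/2-s)}=\Lambda^{3/2}$, it follows that
\begin{equation}\label{tail}
\|P_S(I-P_{j\wedge J})Fe\|\lesssim\sum_{j<i\le J}\frac{2^{i(d/2-s)}2^{-d(i-j)/8}}{\sqrt{n\Lambda}}+2^{-J(s+\beta)}\lesssim\epsilon.
\end{equation}

\smallskip\noindent\textit{Part 2: the estimator.} Use $4\dim\cE+1$ folds and ordinary averages of (\ref{score}), which are unbiased because $b$ is known. For a fixed unit $e$, a fold gives an unbiased estimate of $P_JFe$ whose covariance operator has norm $O(1/n)$.

Let $j_*$ be the least integer with $2^{j_*d}\ge C_*\Lambda^2$, for a large constant $C_*$. In round $k$, for each $e$ in an orthonormal basis of $\cE_k$, obtain estimates $v',v''$ of $P_JFe$ from two fresh folds. Let $j_k$ be the largest $j\ge j_*$ such that $\ip{v'}{\Omega_jv''}\ge\sigma_j^2$ for some basis vector, and call that vector $e_k$. Stop if there is no such $j$. Only finitely many $j$ can qualify, since $\Omega_j=P_J$ for $j\ge J$.

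From a third fresh fold, obtain an estimate $v$ of $P_JFe_k$, and set
\[
z_k=\Omega_{j_k}v,\qquad w_k=P_{j_k\wedge J}v,\qquad\lambda_k=\sigma_{j_k}.
\]
On a fourth fold, estimate $\ip{z_k}{Fe}$ over a basis of $\cE$ to obtain $c_k$. Return zero if $\gamma_k\le0$. After stopping, estimate $\mathbf U$ on the last fold and return (\ref{est}).

\smallskip\noindent\textit{Part 3: verification of (E1)--(E3).} Given earlier folds, $\ip{v'}{\Omega_jv''}$ has mean $N_j(Fe)^2$ and variance $O\{N_j(Fe)^2/n+2^{jd}/n^2\}$. By Chebyshev's inequality, its error exceeds $\{N_j(Fe)^2+\sigma_j^2\}/4$ with probability $O(\Lambda^22^{-jd})$. The sum of these probabilities over all rounds, basis vectors and $j\ge j_*$ is $O(1/C_*)$, which we make at most $1/8$. Outside these events, maximality of $j_k$ gives
\begin{equation}\label{level}
N_{j_k}(Fe_k)^2\ge\tfrac35\lambda_k^2,\qquad N_{j_k}(Fe)\lesssim\lambda_k\|e\|\quad(e\in\cE_k).
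\end{equation}
The stopping rule gives $N_{j_*}(Fe)\lesssim\sigma_{j_*}\|e\|$ on $\cE_{m+1}$.

For $l\le k$, we have $e_k\in\cE_l$. By (\ref{mono}), the ratio $N_j(Fe_k)/\sigma_j$ decreases geometrically in $j$, so (\ref{level}) forces $j_k\le j_l+O(1)$. Therefore
\begin{equation}\label{order}
\lambda_k\lesssim\lambda_l,\qquad N_{j_k}(Fe)\lesssim\lambda_l\|e\|\quad(e\in\cE_l,\ l\le k).
\end{equation}

Next apply Markov's inequality, conditionally on earlier folds. Except on an event of probability at most $1/8$, for all $k,l$ and all unit $e\in\cE$,
\begin{gather*}
\|z_k\|+\|w_k\|\lesssim\sqrt\Lambda\,\lambda_k,\qquad\|P_S(w_k-P_{j_k\wedge J}Fe_k)\|\lesssim n^{-1/2},\\
|\ip{z_k}{Fe}-\ip{\Omega_{j_k}Fe_k}{Fe}|\lesssim n^{-1/2}N_{j_k}(Fe),\\
|\ip{c_k}e-\ip{z_k}{Fe}|\lesssim\lambda_k\sqrt{\Lambda/n},\qquad|\mathbf U_{kl}-\ip{z_k}{Fw_l}|\lesssim\epsilon\lambda_k\lambda_l.
\end{gather*}
The first bound uses $2^{j_kd}/n=\Lambda\lambda_k^2$. The second and third follow by projecting the error of $v$ onto $S$ and $\Omega_{j_k}F\cE$, which have bounded dimension. None of these constants depends on $C_*$.

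Since $\sqrt{\Lambda/n}\le C_*^{-1/2}\lambda_k$, taking $C_*$ large gives $\gamma_k\ge\lambda_k^2/2$. Condition (E2) follows. The Cauchy--Schwarz inequality for $\Omega_{j_k}$ gives $|\ip{c_k}e|\lesssim\lambda_k\{N_{j_k}(Fe)+\lambda_k\}$, and (\ref{order}) then gives (E1). The first two claims of (E3) follow from (\ref{tail}), (\ref{level}) and the second bound above. For unit $e\in\cE_{m+1}$, (\ref{tail}) gives $\|P_SFe\|\lesssim\sigma_{j_*}+\epsilon\lesssim\epsilon$. Lemma \ref{elim} now yields $R_n\lesssim\epsilon$.

\smallskip\noindent\textit{Part 4: the lower bound.} Divide $[0,1]^d$ into $N=\lceil n^{3/\{2(d+s+3\beta)\}}\rceil^d$ equal cubes. In cube $j$, place a rescaled copy $\varphi_j$ of a fixed smooth function with compact support, mean zero and supremum norm one. For independent fair signs $\omega_j$, put
\[
u=\sum_j\omega_j\varphi_j,\qquad\mu=cN^{-\beta/d},\qquad\eta=cN^{-s/d},\qquad G_\pm=\mu\,u\otimes(1\pm\eta u).
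\]
For small $c$, these give laws in the smooth model, because $\|1\pm\eta u\|\ge1$ and $\|1\pm\eta u\|_{C^s}\le2$. Their diagonal integrals are $\pm\mu\eta\|u\|^2$, where $\|u\|$ is a positive constant. Lemma \ref{info}, with $G_\theta=\mu\,u\otimes1$ and $D_\theta=\pm\mu\eta\,u\otimes u$, gives
\begin{equation}\label{pairs}
\KL(\mathbb P_{G_\pm}\,\|\,\mathbb P_G)\le4n\mu^2\eta^2N^{-2}\sum_{j,k}\E\{\E(\omega_j\omega_k|\cF)^2\}.
\end{equation}

Fix $j\ne k$. Condition on all pairs $(T,A)$ and on all other signs, which can only increase the summand. An observation in the first sample of $\cF$ involves the cube containing $T$. An observation in the second involves the cubes containing $T$ and $A$. Let groups 1, 2 and 3 consist of observations involving $j$ but not $k$, $k$ but not $j$, and both. Their sizes satisfy $\E(n_1n_2)\lesssim(n/N)^2$ and $\E n_3\lesssim n/N^2$.

By (\ref{kl}), the information that data carry about a fair sign lies between one half of, and the whole of, the second moment of its posterior mean. Group 1 carries information at most $4\mu^2n_1$ about $\omega_j$, so that second moment is at most $8\mu^2n_1$. The same argument applies to group 2 and $\omega_k$. Given both groups, the posterior mean of $\omega_j\omega_k$ is the product of these two independent posterior means. The two groups therefore carry information at most $64\mu^4n_1n_2$ about $\omega_j\omega_k$. By the chain rule and comparison with fair signs, group 3 adds at most $4\mu^2\eta^2n_3$. Hence
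\[
\E\{\E(\omega_j\omega_k|\cF)^2\}\lesssim(n\mu^2/N)^2+n\mu^2\eta^2/N^2.
\]
Write $\vartheta=n\mu^2\eta^2$. Including the $N$ diagonal terms, (\ref{pairs}) is at most a constant times
\[
\vartheta/N+n^3\mu^6\eta^2/N^2+(\vartheta/N)^2.
\]
Our choice of $N$ gives $\vartheta^3\le n^3\mu^6\eta^2\le c^8N^2$, so this is small when $c$ is small. Pinsker's inequality and Lemma \ref{test} give $R_n\gtrsim\mu\eta\asymp\epsilon$.

\subsection{Proof of Theorem \ref{t5}}
Let $\varrho_{j,i}$, for $j\ge1$ and $1\le i\le2^{2^j}$, be distinct Rademacher functions on $[0,1]$. They are orthonormal, have mean zero and take values $\pm1$. Let $\Phi$ consist of all functions
\[
\phi=1+\sum_{j\ge1}2^{-j/\alpha}\varrho_{j,i_j}.
\]
These have a common norm of at least one and are bounded by a constant $B$, so (A3) holds. Fixing the first $j$ indices, in at most $2^{2^{j+1}}$ ways, determines $\phi$ to within $O(2^{-j/\alpha})$. Varying $i_j$ gives $2^{2^j}$ functions at mutual distance at least $2^{-j/\alpha}$. Scalar multiples add only $O\{\log(1/\eta)\}$ to the entropy. Thus $H(\eta)\asymp\eta^{-\alpha}$, and Theorem \ref{t1} with (\ref{dudley}) gives the upper bounds.

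For the lower bounds, draw the indices $i_j$ independently and uniformly. Set
\[
q=cn^{-1/2}\sum_{j=1}^{J_n}2^{j/2}\varrho_{j,i_j},\qquad G_\pm=\pm q\otimes\phi.
\]
Then $|G_\pm|\le4cB\le1$ for small $c$. If $(q',\phi')$ is an independent copy, the chi-squared divergence of $\mathbb P_{G_\pm}$ from a sample of fair signs satisfies
\[
1+\chi^2=\E\{1+\ip q{q'}\ip\phi{\phi'}\}^n\le\prod_{j\ge1}\big\{1+2^{-2^j}(e^{c^2B^22^j}-1)\big\}.
\]
The product tends to one as $c\to0$. For a small fixed $c$, Lemma \ref{test} therefore gives
\[
R_n\gtrsim\ip q\phi=cn^{-1/2}\sum_{j=1}^{J_n}2^{j(1/2-1/\alpha)}.
\]
This is of order $n^{-1/2}\log n$ when $\alpha=2$, and of order $n^{-1/\alpha}$ when $\alpha>2$.

\end{document}
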